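# When the silhouette upper bound implies a lower bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Sträng and Dinh bound the average silhouette width (ASW) of all clusterings of $n$ objects into clusters of size at least $m$. Their bound lets every object choose its own best partition, so a large value need not mean that any single partition is good. We ask what a large value does guarantee, and find a sharp threshold. It equals $1-1/\sqrt2$ for Euclidean distance and $1/2$ for Manhattan, cosine and squared Euclidean distance. Let $m$ exceed a fixed power of $\log n$. A fixed value of the bound below the threshold guarantees an ASW of order $m/n$, and no more. A fixed value above it guarantees an ASW that is inverse polylogarithmic in $n/m$, and some such loss is unavoidable. The guarantees hold in every dimension and need no distributional assumption. They fail for general metrics.

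## 1. Introduction

The silhouette width [1] compares an object's mean distance to its own cluster with its mean distance to the nearest other cluster. Its average, the ASW, is a standard score for clusterings, but the best score attainable on a given dataset is rarely known.

Sträng and Dinh [2] introduced a ceiling $\mathrm{UB}_m$ on the optimum $\mathrm{OPT}_m$ over clusterings with minimum cluster size $m$. A low ceiling proves that all such clusterings score poorly. A high ceiling is harder to read. It averages $n$ silhouette widths taken from $n$ different partitions, and these partitions may be incompatible. In [2] it is asked how the gap $\mathrm{UB}_m-\mathrm{OPT}_m$ might be bounded from below. We look in the opposite direction.

> *Question: Does a high ceiling force a floor? How small can the optimal* ASW *be when* $\mathrm{UB}_m\ge u$?

We answer this for dissimilarities of negative type, a class containing the Euclidean, Manhattan and cosine distances used in [2]. Our contributions are the following.

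- We prove a Cheeger-type inequality: $\mathrm{OPT}_m$ is at least of order $(m/n)\,\mathrm{UB}_m^2$, once this exceeds a multiple of $1/n$ (Theorem 1).
- We replace the factor $m/n$ by an inverse power of $\log(n/m)$ when $\mathrm{UB}_m$ exceeds a simple measure of how central the medoid of the data is (Theorem 2).
- We show that the floor jumps from order $m/n$ to $1/\mathrm{polylog}(n/m)$ exactly at $u=1-1/\sqrt2$ for Euclidean distance, and at $u=1/2$ for the other distances (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 proves the lower bounds, Section 5 gives the extremal examples, and Section 6 lists limitations.

## 2. Related work

*Silhouette optimization.* PAMSIL [3], the algorithms of Batool and Hennig [4] and the medoid-based methods of Lenssen and Schubert [5] are local searches. Sarpe et al. [6] estimate the ASW of a given clustering with provable accuracy. To our knowledge, no lower bound on $\mathrm{OPT}_m$ in terms of $\mathrm{UB}_m$ was known.

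*Individual preference stability.* Ahmadi et al. [7] study clusterings in which each object is on average at least as close to its own cluster as to any other. Aamand et al. [8] show that every metric admits one up to a constant factor. That factor permits negative silhouette widths, whereas we need a positive margin.

*Borrowed ideas.* Theorem 1 uses the Gaussian rounding behind the positive semidefinite Grothendieck inequality [9]. The objective in Section 4.2 is a modification of spherical $k$-means [10]. Central points that are near neighbors of many others are known as hubs [11], and they turn out to determine the threshold.

## 3. Preliminaries

A dissimilarity matrix $\Delta\in\mathbb R^{n\times n}$ is symmetric and nonnegative, with zero diagonal and no zero row. Clusterings have at least two clusters, and $1\le m\le n/4$. We write $\operatorname{avg}$ for the uniform average, over all $n$ objects unless a set is indicated. Implied constants are absolute unless stated otherwise.

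**Definition 1** (Silhouette [1]). Let $a(i)$ be the mean dissimilarity from $i$ to the other members of its cluster, and $b(i)$ the smallest mean dissimilarity from $i$ to another cluster. Then $s(i)=\psi(a(i),b(i))$, where
$$\psi(a,b)=\frac{b-a}{\max\{a,b\}},\qquad \psi(0,0)=0.$$
Singletons have $s(i)=0$. The ASW is $\operatorname{avg}_i s(i)$. Its maximum over clusterings with all cluster sizes at least $m$ is $\mathrm{OPT}_m$, and $\mathrm{OPT}_m^+=\max\{\mathrm{OPT}_m,0\}$.

The function $\psi$ is antisymmetric, nondecreasing in $b$, and 1-Lipschitz in $\log(b/a)$.

**Definition 2** (Upper bound [2]). Let $q(i,k)$ be the mean of the $k-1$ smallest off-diagonal entries of row $i$ divided by the mean of the $n-k$ largest, with $q(i,1)=1$. Put
$$\mathrm{ub}_i=1-\min_{m\le k\le n-m}q(i,k),\qquad \mathrm{UB}_m=\operatorname{avg}_i\mathrm{ub}_i.$$

It is proved in [2] that $\mathrm{OPT}_m\le\mathrm{UB}_m$.

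**Definition 3** (Negative type). The matrix $\Delta$ has **negative type** if $\Delta_{ij}=\frac12\|x_i-x_j\|^2$ for some vectors $x_i$ in a Euclidean space.

Squared Euclidean and cosine distances have this form. So do Euclidean and Manhattan distances, with vectors $x_i$ that differ from the data points [12].

All our quantities are scale invariant, so we normalize $\operatorname{avg}_{i,j}\Delta_{ij}=1$ and $\sum_i x_i=0$. The row means $D_i=\operatorname{avg}_j\Delta_{ij}$ then satisfy
$$D_i=\tfrac12(1+\|x_i\|^2)\ge\max\{\tfrac12,\|x_i\|\},\qquad \Delta_{ij}=D_i+D_j-1-\langle x_i,x_j\rangle\le 2D_iD_j. \tag{1}$$
For a nonempty set $T$, put $\mu_T=\operatorname{avg}_{j\in T}x_j$ and $\delta_T=\operatorname{avg}_{j\in T}D_j-1$. Then
$$\Delta(i,T):=\operatorname{avg}_{j\in T}\Delta_{ij}=D_i+\delta_T-\langle x_i,\mu_T\rangle. \tag{2}$$

Let $T_i$ consist of $i$ and its $k-1$ nearest neighbors, for the minimizing $k$ in Definition 2. Both $T_i$ and $T_i^c$ have at least $m$ elements, and $\Delta(i,T_i)\le D_i\le\Delta(i,T_i^c)$. Hence
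$$\mathrm{ub}_i\le\frac{\Delta(i,T_i^c)-\Delta(i,T_i)}{D_i}. \tag{3}$$

**Definition 4** (Hub index). The **hub index** is $H=1-\min_i D_i$.

Thus $H$ is the relative amount by which the medoid's mean dissimilarity falls below the overall mean. By (1), $0\le H\le1/2$ for negative type.

## 4. A converse to the upper bound

In this section $\Delta$ has negative type.

### 4.1. Two clusters

We first show that if no bipartition scores well, then the vectors $x_i$ lie near the unit sphere and have no dominant direction. Put
$$t=\operatorname{avg}_i|D_i-1|,\qquad \beta=\max_{f\in[-1,1]^n}\|\operatorname{avg}_i f_ix_i\|,\qquad \gamma=\mathrm{OPT}_m^++\frac1n.$$
Note that $t,\beta\le1$, and that $\operatorname{avg}_i|\langle x_i,z\rangle|\le\beta\|z\|$ for every vector $z$.

**Lemma 1.** *We have $t=O(\gamma)$ and $\beta^2=O(\gamma)$.*

**Proof.** We may assume that $\gamma$ is below any fixed constant, so $n$ is large. Put each $j$ into a set $B$ independently with probability $p_j$, where $0.3\le\operatorname{avg}p_j\le0.6$. Define
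$$Q_{ij}=\frac{\Delta_{ij}}{nD_i},\qquad X_i=\sum_{j\in B}Q_{ij},\qquad Y_i=\frac{|B\setminus\{i\}|}{n-1},$$
and $\Psi(X,Y)=\psi\big(Y(1-X),X(1-Y)\big)$. The rows of $Q$ sum to 1.

With probability $1-O(1/n)$, both $B$ and $B^c$ have at least $n/4$ elements. In that case the clustering $\{B,B^c\}$ has $s(i)=\Psi(X_i,Y_i)$ for $i\notin B$ and $s(i)=-\Psi(X_i,Y_i)$ for $i\in B$. Since $(X_i,Y_i)$ is independent of whether $i\in B$,
$$\operatorname{avg}_i(1-2p_i)\,\mathbb E\,\Psi(X_i,Y_i)\le O(\gamma). \tag{4}$$

For $p\in\{\frac13,\frac12\}$ we have, uniformly on $[0,1]^2$,
$$\Psi(X,Y)=\frac{X-Y}{p(1-p)}+O\big((X-p)^2+(Y-p)^2\big).$$
Take $p_j=p+\tau f_j$, where $0<\tau\le\frac13$, $|f_j|\le1$ and $\operatorname{avg}f_j=0$. Write $u=\operatorname{avg}f_jx_j$. Then $\mathbb EX_i=p+\tau g_i$, where
$$g_i=\sum_jQ_{ij}f_j=\frac{\operatorname{avg}_jf_jD_j-\langle x_i,u\rangle}{D_i},\qquad |g_i|\le2t+\beta.$$
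Let $\zeta=\max_jD_j/n$. By (1), $\operatorname{Var}X_i\le\sum_jD_j^2/n^2\le\zeta t+1/n$. Also, $\mathbb EY_i-p$ and $\operatorname{Var}Y_i$ are $O(1/n)$. So (4) becomes
$$\operatorname{avg}_i(1-2p-2\tau f_i)\left(\frac{\tau g_i}{p(1-p)}+O\Big(\tau^2(t^2+\beta^2)+\zeta t+\frac1n\Big)\right)\le O(\gamma). \tag{5}$$
Since $\|x_i\|\,|1/D_i-1|\le|D_i-1|$, we also have
$$\begin{aligned}-\operatorname{avg}f_ig_i&=\langle\operatorname{avg}f_ix_i/D_i,\,u\rangle-\operatorname{avg}(f_i/D_i)\operatorname{avg}(f_jD_j)\\&\ge\|u\|^2-t\|u\|-2t^2\ \ge\ \tfrac12\|u\|^2-3t^2.\end{aligned} \tag{6}$$

*Directions.* Take $p=\frac12$. Centering and halving a maximizer in the definition of $\beta$ gives an $f$ with $\|u\|=\beta/2$. As $\zeta\le t+1/n$, (5) and (6) yield $\tau^2\beta^2=O(\tau^3\beta^2+t^2+\gamma)$. A small constant $\tau$ gives
$$\beta^2=O(t^2+\gamma). \tag{7}$$
It remains to prove $t=O(\gamma)$.

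*Radii.* Put $\kappa=\operatorname{avg}1/D_i\ge1$ and $z=\operatorname{avg}x_i/D_i$, so that $\|z\|\le1$. The column sums of $Q$ are
$$P_j=1+\kappa(D_j-1)-\langle z,x_j\rangle.$$
Let $\Pi=\operatorname{avg}|P_j-1|$. Then
$$\Pi\|z\|\ge\operatorname{avg}_j(1-P_j)\frac{\langle x_j,z\rangle}{D_j}=\kappa\|z\|^2+\operatorname{avg}_j\frac{\langle x_j,z\rangle^2}{D_j}\ge\|z\|^2.$$
Hence $t\le\kappa t\le\Pi+\|z\|\le2\Pi$.

Now take $p=\frac13$, and obtain $f$ by centering and halving $\operatorname{sign}(P_j-1)$. Then $\operatorname{avg}g_i=\operatorname{avg}f_jP_j=\Pi/2\ge t/4$. From (5)–(7) and $t^2\le t$ we get $\tau t=O(\tau^2t+\zeta t+\gamma)$. A small constant $\tau$ gives $t=O(\zeta t+\gamma)$. The lemma follows if $\zeta\le\zeta_0$, for a suitable constant $\zeta_0>0$.

*Extreme outliers.* Suppose $\zeta>\zeta_0$. For a constant $0<\omega<\zeta_0$, let $J=\{j:D_j\ge\omega n\}$, so $|J|\le1/\omega$. Take $p_j=1$ on $J$ and $p_j=\frac13$ elsewhere. With $h_i=\sum_{j\in J}Q_{ij}$, we have
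$$\mathbb EX_i=\tfrac13+\tfrac23h_i,\qquad \operatorname{Var}X_i\le\omega,\qquad \mathbb E|Y_i-\tfrac13|=o(1)\quad(n\to\infty).$$
The function $\Psi$ is bounded, is Lipschitz for $Y$ near $\frac13$, and satisfies $\Psi(\frac13+\frac23h,\frac13)\ge\frac23h$. If $D_j=\zeta n$, then $P_j\ge D_j-\|x_j\|\ge D_j/2$, so $\operatorname{avg}h_i\ge P_j/n\ge\zeta_0/2$. The left side of (4) is therefore at least $\zeta_0/9-O(\sqrt\omega)-o(1)$. Choosing first $\omega$ and then $\gamma$ small gives a contradiction. □

**Theorem 1.** *If $\Delta$ has negative type, then*
$$\mathrm{UB}_m^2=O\left(\frac nm\Big(\mathrm{OPT}_m^++\frac1n\Big)\right).$$

**Proof.** Let $\alpha=m/n$. If $t\ge\alpha$, Lemma 1 gives $\gamma=\Omega(\alpha)$ and we are done. Otherwise, every $T$ with $|T|\ge m$ has $|\delta_T|\le t/\alpha\le1$.

Put $G_i=\operatorname{avg}_j\langle x_i,x_j\rangle^2/(\|x_i\|\|x_j\|)$, where terms involving a zero vector are zero. For a standard Gaussian vector $g$,
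$$\beta^2\ge\mathbb E\big\|\operatorname{avg}_i\operatorname{sign}\langle g,x_i\rangle\,x_i\big\|^2=\frac2\pi\operatorname{avg}_{i,j}\langle x_i,x_j\rangle\arcsin\frac{\langle x_i,x_j\rangle}{\|x_i\|\|x_j\|}\ge\frac2\pi\operatorname{avg}_iG_i.$$
If $|T|\ge m$, then $\operatorname{avg}_{j\in T}\|x_j\|\le1+\delta_T\le2$. Cauchy–Schwarz therefore gives $\langle x_i,\mu_T\rangle^2\le2\|x_i\|G_i/\alpha$. By (1)–(3),
$$\mathrm{ub}_i=O\big(\sqrt{t/\alpha}+\sqrt{G_i/\alpha}\big).$$
Average over $i$ and apply Lemma 1. □

### 4.2. Many clusters

Above the hub index, the loss $n/m$ in Theorem 1 becomes polylogarithmic.

**Theorem 2.** *If $\Delta$ has negative type, then*
$$\mathrm{UB}_m\le H+O\left(\Big(\mathrm{OPT}_m^++\frac1m\Big)^{1/250}\log\frac nm\right).$$
*If $\Delta$ is a matrix of Euclidean distances, the same holds with $1-1/\sqrt2$ in place of $H$.*

The proof groups the objects into *cells* by maximizing a convex objective. Each object then prefers its own cell, but under a score that weights the cells differently from the silhouette. To correct the weights, we merge unrelated cells into clusters of prescribed sizes. Averaging over a cluster then supplies the required weight. The objective is chosen so that merged cells rarely interfere with one another.

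*Setup.* Let $\varepsilon=(\mathrm{OPT}_m^++1/m)^{1/250}$. We may assume $\varepsilon\le c_0/\log(n/m)$ for a small constant $c_0$, since otherwise the theorem is trivial. Put $\rho=\varepsilon^{120}$. By Lemma 1,
$$t\le\rho^2,\qquad\beta\le\rho.$$
We may also assume $m<\rho n$, since otherwise Theorem 1 gives $\mathrm{UB}_m=O(\varepsilon)$.

At most $\rho n$ objects have $|D_i-1|>\rho$. Fix a set $U$ that avoids them and has $|U^c|=\lceil\sqrt\rho\,n\rceil$. On $U$ we have $\|x_i\|\le2$.

**Lemma 2.** *Every set $T$ with $|T|\ge m$ has $\delta_T\le\varepsilon$.*

**Proof.** It suffices to consider the set $T$ of $m$ objects with the largest $D_i$. Suppose $\delta_T>\varepsilon$. Then $\|\mu_T\|\le1+\delta_T\le2\delta_T/\varepsilon$, so $\operatorname{avg}_i|\langle x_i,\mu_T\rangle|\le2\rho\delta_T/\varepsilon$. Hence all but $O(\sqrt\rho\,n)$ objects lie in $U\setminus T$ and have $|\langle x_i,\mu_T\rangle|\le\delta_T/2$.

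Also $\delta_{T^c}\le0$ and $\|\mu_{T^c}\|\le2\rho$. By (2), in the clustering $\{T,T^c\}$ these objects have $a(i)\le1+O(\rho)$ and $b(i)\ge1-\rho+\varepsilon/2$. Its ASW is $\Omega(\varepsilon)$, contradicting $\mathrm{OPT}_m\le\varepsilon^{250}$. □

*Cells.* For $T\subseteq U$, write $\Sigma_T=\sum_{i\in T}x_i$ and $r_T=\|\Sigma_T\|\le\rho n$. Put
$$R=e^2\rho n,\qquad \ell_T=\log(R/r_T)\ge2,\qquad F(r)=\frac r{\log(R/r)},\quad F(0)=0.$$
With $\ell=\log(R/r)$ we have $F'(r)=(\ell+1)/\ell^2$. Thus $F$ is increasing and convex on $[0,\rho n]$, with $F'\le1$. Let
$$r_0=\varepsilon^5m,\qquad \ell_0=\log(R/r_0),\qquad\lambda=F(r_0).$$
Then $2\le\ell_0\le\log(n/m)$, and so $\ell_0+1\le1/\varepsilon$.

Choose a family of disjoint subsets $c\subseteq U$, called **cells**, that maximizes
$$\sum_c\big(F(r_c)-\lambda\big).$$
The family need not cover $U$ and may be empty. Every cell has $r_c\ge r_0$, or it could be deleted. Put $w_c=F'(r_c)\Sigma_c/r_c$.

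For $i\in U$, let $v_i=\langle x_i,w_c\rangle$ if $i$ lies in the cell $c$, and $v_i=0$ if it lies in no cell. Let $v_i'$ be the maximum of $0$ and the numbers $\langle x_i,w_c\rangle$ over cells not containing $i$.

**Lemma 3.** *The cells have the following properties.*

1. *$0\le v_i'\le v_i\le2$ for all $i\in U$.*
2. *$\sum_{i\in c}(v_i-v_i')\ge\varepsilon\sum_{i\in c}v_i$ for every cell $c$.*
3. *$F(r_T)\le\lambda+\sum_{i\in T}v_i$ for every $T\subseteq U$.*

**Proof.** By convexity, $F(r_T)\ge F(r_c)+\langle\Sigma_T-\Sigma_c,w_c\rangle$ for every cell $c$ and every $T\subseteq U$. We apply this to three modifications, none of which can increase the objective.

For part 1, move $i$ to a cell attaining $v_i'$, or to no cell if $v_i'=0$. The gain is at least $v_i'-v_i$. Also $v_i\le\|x_i\|\le2$.

For part 2, move all members of $c$ in this way and delete $c$. This gives $\sum_{i\in c}v_i'\le F(r_c)$. On the other hand, $\sum_{i\in c}v_i=r_cF'(r_c)=(1+1/\ell_c)F(r_c)$, and $1/(\ell_c+1)\ge\varepsilon$.

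For part 3, remove the members of $T$ from their cells and make $T$ a new cell. □

Part 3 implies an exponential tail bound in every direction. For $i\in U$ and a cell $c$, define
$$\tilde v_i=v_i+\varepsilon^5,\qquad y_{ic}=\frac{|\langle x_i,\Sigma_c/r_c\rangle|}{\tilde v_i}.$$
Call $c$ **visible** to $i$ if $y_{ic}\ge\varepsilon^{16}$. Put $\varphi_{ic}=\exp(\min\{y_{ic},\ell_0\})$ in that case, and $\varphi_{ic}=0$ otherwise.

**Lemma 4.** *Every cell $c$ satisfies $\sum_{i\in U}\varphi_{ic}=O(\varepsilon^{97}n)$.*

**Proof.** Let $u=\pm\Sigma_c/r_c$, let $\varepsilon^{16}\le y\le\ell_0$, and put $T=\{i\in U:\langle x_i,u\rangle\ge y\tilde v_i\}$. Then $r_T\ge y\sum_{i\in T}\tilde v_i$. Hence $|T|\le\varepsilon^{-21}r_T$, and Lemma 3 gives $F(r_T)\le\lambda+r_T/y$.

If $\ell_T\ge y-1$, then $r_T\le eRe^{-y}$. Otherwise $\lambda\ge r_T\big(\frac1{y-1}-\frac1y\big)\ge r_T/y^2$, so
$$r_T\le\lambda\ell_0^2=\ell_0Re^{-\ell_0}\le\ell_0Re^{-y}.$$
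In both cases $r_T\le Re^{-y}/\varepsilon$. So at most $2R\varepsilon^{-22}e^{-y}$ objects have $y_{ic}\ge y$. Integrating this tail bound gives
$$\sum_i\varphi_{ic}\le2R\varepsilon^{-22}(1+\ell_0)=O(\rho\,\varepsilon^{-23}n).\qquad\square$$

*From cells to clusters.* Give each cell the target size
$$M_c=\varepsilon^{-10}r_c/F'(r_c).$$
Call $c$ **dense** if $|c|\le\varepsilon^5M_c$. A cell that is not dense satisfies
$$\sum_{i\in c}v_i=r_cF'(r_c)\le\varepsilon^{10}M_c\le\varepsilon^5|c|. \tag{8}$$

Divide the dense cells into at most $\varepsilon^{-6}$ classes, so that $\ell_c$ varies by at most $\varepsilon^5$ within a class. As a function of $\ell_c\ge2$, the quantity $\log M_c$ is 1-Lipschitz, so it also varies by at most $\varepsilon^5$.

In each class, let $M$ be the largest target size and order the cells uniformly at random. Collect consecutive cells until they contain at least $M$ objects, call their union a **block**, and repeat. Fewer than $M\le\varepsilon^{-11}\rho n$ objects are left over in each class. Our clusters are the blocks, together with the set $Z\supseteq U^c$ of all remaining objects.

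Every cluster has at least $m$ elements, because $M_c\ge\varepsilon^{-10}r_0\ge m$ and $|U^c|\ge m$. For a cell $c$ in a block $C$, we have $1-2\varepsilon^5\le M_c/|C|\le1$. Hence $|c|\ge r_c/2\ge\varepsilon^{11}|C|/4$, and a block contains at most $L=\lceil4\varepsilon^{-11}\rceil$ cells. The target sizes were chosen so that
$$\langle x_i,\mu_C\rangle=\varepsilon^{10}\sum_{c\subseteq C}\frac{M_c}{|C|}\langle x_i,w_c\rangle. \tag{9}$$

Call $i\in U$ **undisturbed** if both of the following hold.

- (a) If $i$ lies in a block, then no cell of that block other than its own is visible to $i$.
- (b) In every block with at least two cells visible to $i$, the sum of $|\langle x_i,w_c\rangle|$ over these cells is at most $(1-\varepsilon)\tilde v_i$.

**Lemma 5.** *For some choice of the orders, all but $O(\varepsilon^{15}n)$ objects of $U$ are undisturbed.*

**Proof.** Let $\xi=\varepsilon^{76}$. By Lemma 4 and Markov's inequality, the mean of $\varphi_{ic}$ over a given class exceeds $\xi$ for only $O(\varepsilon^{21}n)$ objects. Discard these objects for every class, which removes $O(\varepsilon^{15}n)$ in total. Fix a remaining $i$ and a class with $N\ge2$ cells.

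Visible cells have $\varphi_{ic}\ge1$, so the class contains at most $\xi N$ of them. If it contains the cell of $i$, any other given cell lands within $L$ positions of that cell with probability $O(L/N)$. Thus (a) fails with probability $O(L\xi)=O(\varepsilon^{65})$.

For (b), let $\ell$ be the smallest $\ell_c$ in the class. Its cells have $|c|\ge r_c/2\ge Re^{-\ell-1}/2$, so $N\le e^\ell/\rho$. Moreover,
$$|\langle x_i,w_c\rangle|\le\frac{\ell+1}{\ell^2}\,y_{ic}\tilde v_i,\qquad\frac{(\ell+1)(\ell-2)}{\ell^2}\le1-\varepsilon.$$
If (b) fails in this class, some $k\ge2$ visible cells within $L$ consecutive positions therefore have $\sum y_{ic}>\ell-2$. Since $\ell\le\ell_0$, the product of their $\varphi_{ic}$ is at least $e^{\ell-2}$.

For $k$ fixed positions, the expected product of the $\varphi_{ic}$ is at most $\xi^k$, by Maclaurin's inequality. There are at most $NL^{k-1}$ choices of positions. The failure probability is thus at most
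$$\sum_{k\ge2}NL^{k-1}\xi^ke^{2-\ell}=O(L\xi^2/\rho)=O(\varepsilon^{21}).$$
Summing over the classes and over $i$ proves the lemma. □

**Lemma 6.** *We have $\sum_{i\in U}v_i=O(\varepsilon^3n)$.*

**Proof.** Use the orders of Lemma 5. By (8) and the bound on leftover objects,
$$\sum_{i\in U\cap Z}v_i=O(\varepsilon^5n). \tag{10}$$
If there is no block, we are done. Otherwise we estimate the ASW of our clustering.

Since $|Z|\ge\sqrt\rho\,n$, both $|\delta_Z|$ and $\|\mu_Z\|$ are at most $\sqrt\rho$. For $i\in U$ and a block $C$, (2) gives
$$\Delta(i,Z)=1+O(\sqrt\rho),\qquad\Delta(i,C)=1-\langle x_i,\mu_C\rangle+O(\rho).$$
Excluding $i$ from its own cluster changes the mean by a factor $1+O(1/m)$, and $1/m\le\varepsilon^{250}$. The cells invisible to $i$ contribute $O(\varepsilon^{10}L\varepsilon^{16})=O(\varepsilon^{15})$ to (9).

Let $i$ be undisturbed. In a block not containing $i$, the visible cells contribute at most
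$$\max\{v_i',(1-\varepsilon)\tilde v_i\}\le v_i-\varepsilon(v_i-v_i')+\varepsilon^5$$
to the sum in (9). This follows from the definition of $v_i'$ if at most one cell is visible, and from (b) otherwise. The right side is nonnegative, so the following bound also covers $Z$ as a competing cluster:
$$b(i)\ge1-\varepsilon^{10}v_i+\varepsilon^{11}(v_i-v_i')-O(\varepsilon^{15}).$$

If $i$ lies in a block, (a) gives $a(i)=1-\varepsilon^{10}v_i+O(\varepsilon^{15})$. Hence
$$s(i)\ge\varepsilon^{11}(v_i-v_i')-O(\varepsilon^{15}).$$
If $i\in Z$, then $a(i)=1+O(\sqrt\rho)$, and $s(i)\ge-O(\varepsilon^{10}v_i+\varepsilon^{15})$.

The $O(\varepsilon^{15}n)$ objects that are disturbed or outside $U$ have $s(i)\ge-1$. Summing, and using Lemma 3 and (10), we obtain
$$\varepsilon^{250}n\ge\sum_is(i)\ge\varepsilon^{12}\sum_{i\in U}v_i-O(\varepsilon^{15}n).\qquad\square$$

**Proof of Theorem 2.** By Lemma 6, the set $U'=\{i\in U:v_i\le\varepsilon^2/2\}$ contains all but $O(\varepsilon n)$ objects.

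For a unit vector $u$, let $T=\{i\in U':\langle x_i,u\rangle\ge\varepsilon\}$. Then $r_T\ge\varepsilon|T|$, and Lemma 3 gives $F(r_T)\le\lambda+\varepsilon r_T/2$. If $r_T\ge r_0$, then $F(r_T)\ge\varepsilon r_T$, so $r_T\le2\lambda/\varepsilon\le r_0/\varepsilon$. In all cases $|T|\le r_0/\varepsilon^2=\varepsilon^3m$.

Apply this with $u=\pm x_j/\|x_j\|$ for each nonzero $x_j$. At most $2\varepsilon^3mn$ pairs $(i,j)$ with $i\in U'$ satisfy $|\langle x_i,x_j\rangle|>\varepsilon\|x_j\|$. Hence all but $O(\varepsilon n)$ objects $i$ lie in $U'$ and have at most $\varepsilon^2m$ such partners $j$.

Fix such an $i$, and any set $T$ with $|T|\ge m$. By Lemma 2, $\operatorname{avg}_{j\in T}\|x_j\|^2=1+2\delta_T\le2$. Using Cauchy–Schwarz separately on the partners of $i$ and on the other members of $T$ gives $|\langle x_i,\mu_T\rangle|=O(\varepsilon)$. Since $-H\le\delta_T\le\varepsilon$, (2) yields
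$$1-H-O(\varepsilon)\le\Delta(i,T)\le1+O(\varepsilon).$$
By (3), $\mathrm{ub}_i\le H+O(\varepsilon)$. Averaging gives $\mathrm{UB}_m\le H+O(\varepsilon)$, which proves the first claim.

Now let $\Delta$ consist of Euclidean distances. Fix an object $k$ and put $T=\{i:\Delta_{ik}\le1/\sqrt2-\varepsilon\}$. In Euclidean space,
$$\operatorname{avg}_{i,j\in T}\Delta_{ij}^2\le2\operatorname{avg}_{i\in T}\Delta_{ik}^2,$$
so $\operatorname{avg}_{i,j\in T}\Delta_{ij}\le1-\varepsilon$. But (1) gives $\operatorname{avg}_{i,j}|\Delta_{ij}-1|\le2t+\beta\le3\rho$. Hence $(|T|/n)^2\varepsilon\le3\rho$, so $|T|\le\varepsilon n$ and $D_k\ge(1-\varepsilon)(1/\sqrt2-\varepsilon)$. As $k$ was arbitrary, $H\le1-1/\sqrt2+O(\varepsilon)$. □

## 5. Extremal datasets

Two constructions show that neither the threshold nor a logarithmic loss can be removed. In this section $m\ge2$.

### 5.1. Stars

For $1<\nu\le2$, take $m$ coincident hubs and $n-m$ satellites. Each satellite is at dissimilarity $1$ from the hubs and $\nu$ from the other satellites.

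Placing the hubs at the origin and the satellites at the basis vectors $e_i$ gives $\nu=\sqrt2$ for Euclidean distance, and $\nu=2$ for Manhattan and squared Euclidean distance. For cosine distance, hubs at $e_0$ and satellites at $e_0\cos\vartheta+e_i\sin\vartheta$ give, after scaling, $\nu=1+\cos\vartheta$. This is arbitrarily close to 2.

**Proposition 1.** *The star has $\mathrm{UB}_m\ge1-1/\nu$, and every clustering of it has ASW at most $3m/(2n)$.*

**Proof.** Hubs have $q(i,m)=0$ and satellites have $q(i,m+1)=1/\nu$.

A satellite in a non-singleton cluster $C$ with $h$ hubs has $a(i)=\nu-(\nu-1)h/(|C|-1)$ and $b(i)\le\nu$. So $s(i)\le h/(2(|C|-1))$, and the satellites of $C$ contribute at most $h/2$ in total. Each hub contributes at most 1. □

### 5.2. Blurred cubes

Let $n=2^dm$ and $0<\eta\le1/2$. Label the objects by vertices $z_i\in\{0,1\}^d$, using each vertex $m$ times. Let $h_{ij}$ be the Hamming distance between labels. For $p\in\{1,\frac12\}$, put
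$$\Delta_{ij}=(\eta d+h_{ij})^p\qquad(i\ne j).$$
For $p=1$, this is the Manhattan distance between the points $(z_i,\frac{\eta d}2e_i)$. It is also the squared Euclidean distance between the points $(z_i-\frac12\mathbf 1,\sqrt{\eta d/2}\,e_i)$. These have equal norms, so it is proportional to their cosine distance. For $p=\frac12$, it is their Euclidean distance.

We use Marton's inequality [13]. A distribution on $\{0,1\}^d$ with relative entropy $E$ with respect to the uniform distribution can be coupled to it at expected Hamming distance at most $\sqrt{dE/2}$.

**Proposition 2.** *The blurred cube has $\mathrm{UB}_m\ge1-3\sqrt\eta$ and $\mathrm{OPT}_m\le O(1/(\eta\sqrt d))$.*

**Proof.** At least half of all $j$ have $h_{ij}\ge d/2$. Hence $q(i,m)\le2(2\eta)^p\le3\sqrt\eta$.

Fix a clustering without singletons, and let $i,j$ lie in different clusters. The triangle inequality for $h$ shows that the mean dissimilarity from $i$ to the cluster of $j$ is at most $(1+h_{ij}/(\eta d))\,a(j)$. So $s(i)\le\psi(a(i),a(j))+h_{ij}/(\eta d)$. By antisymmetry,
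$$s(i)+s(j)\le\frac{2h_{ij}}{\eta d}.$$

Let $A,A'$ be disjoint unions of clusters, containing fractions $g,g'$ of the objects and having mean silhouette widths $s_A,s_{A'}$. Their label distributions have relative entropies at most $\log(1/g)$ and $\log(1/g')$. Couple them through the uniform distribution. Since $g\sqrt{\log(1/g)}$ is bounded,
$$w\,(s_A+s_{A'})\le O\big(1/(\eta\sqrt d)\big)\qquad\text{for }0\le w\le\min\{g,g'\}. \tag{11}$$

Suppose no cluster has more than $n/2$ elements. By repeatedly merging the two smallest groups, we can arrange the clusters in three groups with fractions $g_1,g_2,g_3\le\frac12$, one possibly empty. The ASW is then the sum of three terms (11), where the pair $\{1,2\}$ has weight $\frac12-g_3$, and similarly for the other pairs.

Otherwise, some cluster $A$ has fraction $g>\frac12$, and
$$\mathrm{ASW}=(1-g)(s_A+s_{A^c})+(2g-1)s_A.$$
The first term is covered by (11). For each $j$ we have $\operatorname{avg}_i|h_{ij}-d/2|\le\sqrt d/2$. So for $T\in\{A,A^c\}$,
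$$\operatorname{avg}_i\big|\operatorname{avg}_{j\in T}(\eta d+h_{ij})^p-(\eta d+d/2)^p\big|\le(\eta d)^{p-1}\sqrt d/2.$$
For $i\in A$, the inner mean is at most $a(i)$ when $T=A$, and at least $b(i)$ when $T=A^c$. As $a(i)\ge(\eta d)^p$, we get $g\,s_A\le1/(\eta\sqrt d)$. □

### 5.3. The threshold

Fix one of the four distances. Let $\theta=1-1/\sqrt2$ for Euclidean distance, and $\theta=1/2$ for Manhattan, cosine or squared Euclidean distance. Define the floor
$$\Phi_{n,m}(u)=\inf\{\mathrm{OPT}_m:\mathrm{UB}_m\ge u\},$$
where the infimum is over all datasets of $n$ points in any dimension.

**Theorem 3.** *Fix $u\in(0,1)$. Let $n/m\to\infty$ through powers of two, with $m/(\log n)^{250}\to\infty$. Then, with constants depending on $u$,*
$$\Phi_{n,m}(u)=\Theta(m/n)\qquad\text{if }u<\theta,$$
$$\Omega\Big(\big(\log\tfrac nm\big)^{-250}\Big)\le\Phi_{n,m}(u)\le O\Big(\big(\log\tfrac nm\big)^{-1/2}\Big)\qquad\text{if }u>\theta.$$

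**Proof.** The first line follows from Theorem 1 and Proposition 1. The second follows from Theorem 2, the bound $H\le1/2$, and Proposition 2 with $\eta=(1-u)^2/9$. □

### 5.4. Discussion

*The square in Theorem 1 is necessary.* Let the $x_i$ be the $n=2^d$ vectors of $\{\pm d^{-1/2}\}^d$, and let $m=n/4$. Taking $k=n/2$ gives $\mathrm{UB}_m=\Omega(d^{-1/2})$, because $\operatorname{avg}_j|\langle x_i,x_j\rangle|=\Omega(d^{-1/2})$. An admissible clustering has at most four clusters $C$. Each has $\|\mu_C\|^2\le4/d$, and hence $\operatorname{avg}_i\langle x_i,\mu_C\rangle^2\le4/d^2$. By (2), $\mathrm{OPT}_m\le O(1/d)$.

*The triangle inequality cannot replace negative type.* Split the objects into two halves, with distance 2 within a half and 1 across. This metric has $H=0$, and $k=n/2+1$ gives $\mathrm{UB}_m\ge1/2$.

Suppose a cluster draws a fraction $p\ge\frac12$ of its members from one half. Its complement then draws a fraction $p'\le\frac12$ from that half. Since $b(i)$ is at most the mean distance from $i$ to the complement, the mean silhouette width of the cluster is at most
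$$(p-p')\left(\frac{1-p}{2-p'}-\frac p{1+p}\right)+O(1/m)\le O(1/m).$$
So Theorems 1 and 2 both fail for general metrics.

## 6. Summary

### 6.1. Limitations

*Constants.* We have not optimized the exponent 250. The results describe asymptotic behavior and give no useful numerical floor at practical sample sizes. The true power of the logarithm lies between $1/2$ and $250$.

*Small clusters.* Theorem 2 is informative only when $m$ exceeds a power of $\log(n/m)$. We do not know whether the same threshold holds for the global bound, where $m=1$.

*Computation.* Theorem 2 proves that a clustering exists. Its proof uses an exact maximizer of the cell objective and does not supply a polynomial-time algorithm.

### 6.2. Conclusion

The silhouette upper bound is computed one row at a time, yet for the usual distances it says something about a single common partition. Up to $1-1/\sqrt2$ for Euclidean data, and up to $1/2$ for Manhattan and cosine data, a few hubs can account for its whole value. Beyond these levels they cannot, and the guaranteed ASW rises from order $m/n$ to an inverse power of $\log(n/m)$.
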